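# The Exponent 2n for Verifying Two-Level Lattice Neural Networks: Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the polynomial-time verifier of Ferlez and Shoukry for Two-Level Lattice (TLL) Neural Networks (NNs) can be improved. For a network with $n$ inputs, $m$ outputs and $N$ local linear functions per output, that verifier visits $O(N^{2n})$ regions. Its exponent can be halved for box-shaped output constraints, but we show that it is optimal for polytopic ones. First, we consider verifiers that split the input into arbitrary convex regions and bound each output by an arbitrary convex relaxation. For $n,m\ge2$, we prove unconditionally that they need $N^{\min\{n+m-1,\,2n\}-o(1)}$ regions in the worst case, and that this is tight. Second, we consider arbitrary algorithms. For any fixed $n\ge 2$, a runtime of $N^{2n-\epsilon}m^{O(1)}$ would give an exponential speedup for satisfiability of CNF formulas of unbounded width, even if each output has at most $N^2$ selector sets. Finally, we give an algorithm that attains the exponent $2n$ on these networks.

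## I. Introduction

A NN controller may have to be verified many times, so the exponent in a verifier's runtime limits which controllers can be used. Ferlez and Shoukry [1] showed that this exponent is finite for TLL NNs with a fixed number $n$ of inputs. Each output of such a network is a maximum of $M$ minima, taken over subsets of $N$ affine functions. Their algorithm cuts the input space wherever two of these functions agree, and solves linear programs on the resulting $O(N^{2n})$ regions.

There is reason to suspect that the exponent $2n$ is wasteful. Box constraints can be verified with exponent $n+O(1)$ [2], and a single output has only $O(N^{n+1})$ affine pieces [3]. However, a polytopic constraint couples the outputs. For that case we know of no published improvement in the exponent $2n$, and no matching lower bound.

In this paper, we prove two such lower bounds. Theorem 2 is unconditional and concerns all verifiers that follow the region-by-region plan of [1]. It shows that each additional output costs one more power of $N$, until the exponent reaches $2n$ at $m=n+1$ outputs. Theorem 3 concerns all algorithms: it reduces CNF satisfiability on $v$ variables to verifying a TLL NN with $N$ close to $2^{v/(2n)}$. Theorem 4 supplies the corresponding algorithms.

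Both lower bounds come from one construction. It stores a table of nearly $N^2$ arbitrary bits in a one-input TLL NN, in such a way that a single linear output constraint can test many tables at once.

**Related work:** The closest results are the upper bounds in [1], [2] and their extension to reachability [4]. For general ReLU NNs, finding a counterexample is NP-hard [5] and W[1]-hard in the input dimension [6]. The runtime bounds in [6] have exponent $\Omega(n)$ and assume the Exponential Time Hypothesis. That hypothesis and its strong form concern clauses of bounded width, and both were refuted in 2026 (see [7] and the account in [8]). We use neither.

Balogh, Regev, Smyth, Steiger and Szegedy [9] constructed monotone paths with $N^{2-o(1)}$ edges in arrangements of $N$ lines, and Zanotti [3] used them to count affine pieces. Reusing lines across many scales is the idea of [9]. We give a separate construction, because counting pieces does not by itself bound the cost of verification. We also use Schuler's width reduction [10] and the Chinese remainder encoding of Stockmeyer and Meyer [11]. Our upper bounds extend the counting argument of [3] and the thresholding idea of [2].

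## II. Preliminaries

### A. Notation

We write $[k]=\{1,\dots,k\}$. All coefficients are rational, and $B$ denotes their maximum bit length. Selector sets are given as lists of indices. The input dimension $n\ge2$ is fixed throughout.

### B. Two-Level Lattice Neural Networks

Only the function computed by a TLL NN matters here; see [1] for its realization by ReLU neurons.

**Definition 1 (TLL NN).** A **TLL NN of size** $(N,M)$ is a map $f:\mathbb R^n\to\mathbb R^m$ with components
$$f_\kappa(x)=\max_{j\in[M]}\ \min_{i\in s^\kappa_j}\ \ell^\kappa_i(x),\qquad \kappa\in[m].$$
The **local linear functions** $\ell^\kappa_1,\dots,\ell^\kappa_N$ are distinct affine functions, and the **selector sets** $s^\kappa_j\subseteq[N]$ are nonempty.

We can increase $N$ and $M$ by adding unused functions and repeating selector sets. Precomposing with a linear map, adding a constant and multiplying by a positive constant do not increase the size. Taking the maximum of two scalar TLL NNs at most adds their sizes.

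**Proposition 1** (cf. [12]). *If $f:\mathbb R\to\mathbb R$ is built from $K$ affine functions by minima and maxima, then it is a TLL NN of size $(K,K^2)$.*

*Proof.* The crossings of the functions $\ell_i$ cut $\mathbb R$ into at most $K^2$ open intervals. For each such interval $I$, let $s_I=\{i:\ell_i\ge f\text{ on }I\}$. Whether $f(t)\ge y$ is a monotone Boolean function of the set $\{i:\ell_i(t)\ge y\}$, and this Boolean function is true on $s_I$. Hence $f\ge\min_{i\in s_I}\ell_i$ everywhere, with equality on the closure of $I$. Take the maximum over $I$. ∎

### C. Hyperplane Arrangements

A list of affine functions defines the arrangement of their zero sets, where constant functions are ignored. A **region** is a full-dimensional open cell of this arrangement.

**Theorem 1** ([13], [14]). *For fixed $d\ge2$, an arrangement of $K$ hyperplanes in $\mathbb R^d$ has $O(K^d)$ faces. The faces and their incidences can be computed in $O(K^d)$ arithmetic operations.*

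Depth-first search then gives a **tour** that visits every region and crosses each facet at most twice. A hyperplane contains $O(K^{d-1})$ facets, so each function changes sign $O(K^{d-1})$ times during the tour.

**Remark 1.** Let $\mathcal H_{\kappa,i}$ be the arrangement defined by the functions $\ell^\kappa_{i'}-\ell^\kappa_i$, $i'\ne i$. On one of its regions, call a selector set $s$ of $f_\kappa$ *high* if $\ell^\kappa_{i'}>\ell^\kappa_i$ for all $i'\in s\setminus\{i\}$. Call the region *active* if some selector set is high and every high selector set contains $i$. By Definition 1, $f_\kappa=\ell^\kappa_i$ everywhere on an active region and nowhere on any other region.

## III. Main Results

### A. TLL Verification Problem

**Problem 1** ([1]). Given a TLL NN $f$ and bounded, full-dimensional polytopes $P_x\subset\mathbb R^n$ and $P_y\subset\mathbb R^m$, described by $\mathsf N_x$ and $\mathsf N_y$ inequalities, decide whether $f(P_x)\subseteq P_y$. If so, we call the instance **valid**.

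Our lower bounds need only **cube instances**, in which
$$P_x=[-1,1]^n,\qquad P_y=\{y\in[-1,1]^m: c\cdot y\le0\},\qquad c\in\{-1,1\}^m .$$

**Remark 2.** For such a $c$, the question whether $c\cdot f\le c_0$ on $[-\rho,\rho]^n$ is equivalent to a cube instance of the same size. Rescale the inputs, absorb $c_0$ into the first output, and shrink all outputs by a common positive factor until they lie in $[-1,1]$.

The next definition describes what a region-by-region verifier produces.

**Definition 2 (Region Certificate).** A **region certificate** is a finite cover of $P_x$ by convex sets with the following property. For each set $R$ and each inequality $c\cdot y\le c_0$ of $P_y$, there are concave functions $\psi_1,\dots,\psi_m$ on $R$ with
$$\psi_\kappa\ge c_\kappa f_\kappa\quad(\kappa\in[m]),\qquad \psi_1+\dots+\psi_m\le c_0 .$$
Its **size** is the number of sets.

The algorithm of [1] produces such a certificate with $\psi_\kappa=c_\kappa f_\kappa$. Any verifier that combines input splitting with neuron-wise convex relaxations also produces one, because the components of a TLL NN share no neurons. The definition charges nothing for finding the sets or the bounds.

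### B. Main Theorems

**Theorem 2.** *Fix $n,m\ge2$, and let $d=\min\{n+m-1,\,2n\}$. Every valid instance has a region certificate of size $O(N^d)$. For every $\epsilon>0$ and all large $N$, there is a valid cube instance with $M\le N^2$ and $B=O(\log N)$ whose region certificates all have size at least $N^{d-\epsilon}$.*

**Theorem 3.** *Fix $n\ge2$, a rational $\mu\in(0,2]$ and $\epsilon\in(0,1]$. Suppose that some algorithm decides all cube instances with $n$ inputs and $M\le N^\mu$ in time*
$$N^{(1+\mu/2)n-\epsilon}\cdot(mB)^{O(1)} .$$
*Then satisfiability of CNF formulas with $v$ variables and at most $2^{\sqrt v}$ clauses, of any width, can be decided in time $O(2^{(1-\epsilon/(5n))v})$.*

**Theorem 4.** *For fixed $n\ge 2$ and $\mathsf N_x$, Problem 1 can be solved*

*(a) in $O(\mathsf N_y\, M\, N^{n+m-1})$ arithmetic operations, for each fixed $m\ge1$;*

*(b) in $\mathsf N_y\, m^{O(1)}\cdot O(N^{2n}\log N)$ arithmetic operations, if $M\le N^2$.*

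Thus, no choice of convex regions or relaxations improves the exponent of [1] when $m>n$. Moreover, when $M\le N^2$, lowering the exponent in Theorem 4(b) by any constant, for even one value of $n$, would solve CNF satisfiability in time $2^{(1-\delta)v}$ for a fixed $\delta>0$. To our knowledge no such algorithm is known for unbounded width. For $M=N$, the case tested numerically in [1], Theorem 3 gives the exponent $3n/2$.

Theorem 3 also applies to forward invariance. Scale a cube instance so that $|c\cdot f|\le1$, and shift one output so that $c\cdot f$ increases by $1$. The original instance is valid exactly when $[-1,1]^n$ is invariant for the linear system $x^+=(c\cdot u,0,\dots,0)$ under the feedback $u=f(x)$.

These results have limits. The networks in Theorem 3 have $m=N^{o(1)}$ outputs, or polylogarithmically many for formulas of polynomial size. For constant $m$ our only lower bound is Theorem 2, which does not cover branching on hidden neurons when that produces nonconvex input sets. We also do not prove that Theorem 3 is tight for $\mu<2$.

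### C. Proof Sketch of Main Theorems

*1) Core Theorem: Many Spikes from Few Lines.* We construct nearly $K^2$ concave "spikes" $g_z$ from only $K$ lines. The tip of $g_z$ is the point $(X(z),Y(z))$, which depends linearly on the integer vector $z$.

**Theorem 5.** *Let $J,r\ge2$ and $q\ge1$ be integers, and put*
$$L=2J3^J,\qquad Z=\{-q,\dots,q\}^L,\qquad K=(2J+2)(4q+1)^{L/2+L/J}.$$
*There are linear maps $X,Y:\mathbb Z^L\to\mathbb Q$, a number $0<\eta\le1/16$ and functions $g_z:\mathbb R\to\mathbb R$, $z\in Z$, with the following properties.*

*(a) Each $g_z$ is a minimum of $2J+2$ affine functions, all drawn from one pool of at most $K$ functions.*

*(b) For $z\in Z$ we have $|X(z)|,|Y(z)|\le 1/(4r)$, and*
$$Y(z)-2|t-X(z)|\le g_z(t)\le Y(z)-|t-X(z)|\qquad\text{for all }t.$$

*(c) If $t_1+\dots+t_r=0$ and $z^1,\dots,z^r\in Z$ have nonzero sum, then $\sum_\kappa g_{z^\kappa}(t_\kappa)\le-\eta$.*

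*(d) Distinct $z,z'\in Z$ satisfy $|X(z)-X(z')|\ge\eta$. If both end in two zeros, then some $z''\in Z$ has $X(z'')$ between $X(z)$ and $X(z')$, and $Y(z'')\ge\max\{Y(z),Y(z')\}+\eta$.*

*For fixed $J$, these objects are given by explicit formulas whose coefficients have $O(\log(qr))$ bits.*

If the $z^\kappa$ do sum to zero, then (b) and the linearity of $Y$ give
$$\sum_\kappa g_{z^\kappa}(t_\kappa)\le-\sum_\kappa|t_\kappa-X(z^\kappa)|. \tag{1}$$
So when $\sum_\kappa t_\kappa=0$, a sum of $r$ spikes is never positive, and it vanishes only at tips whose labels sum to zero.

*2) Theorems 2 and 3.* Both proofs take two steps.

*Step 1:* Form outputs from maxima of spikes, evaluated at linear forms in $x$ that sum to zero. The output constraint can then be tight only on a grid, which has nearly $N^2$ values in each coordinate that carries spikes.

*Step 2:* For Theorem 2, keep every spike, and use (d) to show that a convex region can contain only one of many grid points. For Theorem 3, let grid points encode truth assignments, and let each clause delete the spikes that falsify it.

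## IV. Constructing the Spikes

We first define the objects in Theorem 5 and then check their properties in three propositions.

Let $h=3^J$, so that $L=2hJ$. For $j\in[J]$, **block** $j$ consists of the indices $2h(j-1)<p\le2hj$. Define
$$e_1=1,\qquad e_{p+1}=e_p+3^j\ \text{ for $p$ in block } j,\qquad \beta=\frac1{8rq},\qquad \eta=\beta^{e_{L+1}},$$
$$u(z)=\sum_{p\text{ odd}}z_p\beta^{e_p},\qquad w(z)=\sum_{p\text{ even}}z_p\beta^{e_p},\qquad X=u+w,\qquad Y=u-w.$$
We will repeatedly use the bound
$$\sum_{p'\ge p}\beta^{e_{p'}}\le2\beta^{e_p}. \tag{2}$$

For $j\in[J]$, put $\lambda_j=\beta^{3^{j-1}}$ and $\delta_j=4q\beta^{e_{2hj+1}}$, and let $z^{[j]}$ be $z$ with all blocks after block $j$ set to zero. Also put $\lambda_0=\delta_0=0$ and $z^{[0]}=z$. Define the linear maps $\pi_j^\pm=(1-\lambda_j)Y\pm(1+\lambda_j)X$, so that
$$\pi_j^+=2(u+\lambda_jw),\qquad \pi_j^-=-2(w+\lambda_ju). \tag{3}$$
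The spikes are
$$g_z(t)=\min_{0\le j\le J,\ \pm}\ \frac{\pi_j^\pm(z^{[j]})+\delta_j\mp(1+\lambda_j)t}{1-\lambda_j}. \tag{4}$$

The factor $\lambda_j$ shifts exponents by $3^{j-1}$. In earlier blocks this is an odd multiple of the spacing, so odd and even digits merge and few lines are needed. In block $j$ it is less than the spacing, so a leading digit there still dominates.

**Proposition 2.** *As $z$ ranges over $Z$, at most $K$ distinct affine functions occur in (4).*

*Proof.* Fix $j$ and a sign. It suffices to show that $\pi_j^\pm(z^{[j]})$ takes at most $(4q+1)^{h(J+2)}$ values, since $h(J+2)=L/2+L/J$. For $j=0$ it depends on only $hJ$ entries of $z$.

Let $j\ge1$. By (3), the $hj$ indices of one parity contribute multiples of $\beta^{e_p}$, and those of the other parity contribute multiples of the shifted power $\beta^{e_p+3^{j-1}}$. Suppose that a shifted index $p$ lies in block $i<j$, and that $p'=p+3^{j-1-i}$ also lies in block $i$. Then $p'$ has the opposite parity and $e_{p'}=e_p+3^{j-1}$, so $p$ contributes no new power of $\beta$.

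The remaining shifted indices are the $h$ in block $j$ and at most $\sum_{i<j}3^{j-1-i}\le h$ others. Thus $\pi_j^\pm(z^{[j]})/2$ is a combination of at most $h(J+2)$ fixed powers of $\beta$, with integer coefficients in $[-2q,2q]$. ∎

**Proposition 3.** *Properties (b) and (d) hold.*

*Proof.* By (2), $|X(z)|,|Y(z)|\le2q\beta=1/(4r)$. The two terms of (4) with $j=0$ are $Y(z)\mp(t-X(z))$, which gives the upper bound in (b). At $t=X(z)$, a general term equals
$$Y(z)+\frac{\delta_j-\pi_j^\pm(z-z^{[j]})}{1-\lambda_j},$$
and this is at least $Y(z)$ by (2) and (3). Every slope in (4) has absolute value at most $2$, which gives the lower bound.

If $z$ and $z'$ first differ at index $p$, then
$$|X(z)-X(z')|\ge\beta^{e_p}-4q\beta^{e_{p+1}}\ge\beta^{e_p}/2\ge\beta^{e_{p+1}}\ge\eta.$$
Suppose that both end in two zeros and that $X(z)<X(z')$. Then $p\le L-2$, so the gap is at least $\beta^{e_{L-1}}$.

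If $Y(z)\ge Y(z')$, obtain $z''$ from $z$ by setting entry $L-1$ to $1$. This raises both $X$ and $Y$ by $\beta^{e_{L-1}}$. Otherwise, obtain $z''$ from $z'$ by setting entry $L$ to $-1$. This lowers $X$ and raises $Y$ by $\beta^{e_L}$. In both cases (d) follows. ∎

**Proposition 4.** *Property (c) holds.*

*Proof.* Let $S=\sum_\kappa g_{z^\kappa}(t_\kappa)$ and $\zeta=\sum_\kappa z^\kappa$. Let $p$ be the first index with $\zeta_p\ne0$, and let $j$ be its block. Bound every spike by the same term of (4). The $t_\kappa$ cancel, so for either sign
$$(1-\lambda_j)S\le\pi_j^\pm(\zeta^{[j]})+r\delta_j .$$
By (3), for one of the signs the entry $\zeta_p$ contributes at most $-2\lambda_j\beta^{e_p}$. The later entries have absolute value at most $rq$, so they contribute at most $4rq\beta^{e_{p+1}}$. Also $r\delta_j\le4rq\beta^{e_{p+1}}$. Finally,
$$8rq\beta^{e_{p+1}}=\beta^{e_p+3^j-1}\le\lambda_j\beta^{e_p}.$$
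Hence $(1-\lambda_j)S\le-\lambda_j\beta^{e_p}\le-\eta$, and so $S\le-\eta$. ∎

Propositions 2–4 together prove Theorem 5.

## V. Tight Bounds for Region Certificates

**Proposition 5.** *For fixed $n,m\ge2$, every valid instance has a region certificate of size $O(N^{\min\{n+m-1,2n\}})$.*

*Proof.* It suffices to cover $P_x$ by convex subsets on which $f_1,\dots,f_{m-1}$ are affine. On such a set, take $\psi_\kappa=c_\kappa f_\kappa$ for $\kappa<m$ and $\psi_m=c_0-\sum_{\kappa<m}\psi_\kappa$. Validity gives $\psi_m\ge c_mf_m$.

As in [1], the union of all the $\mathcal H_{\kappa,i}$ has $O(N^{2n})$ regions, and their closures, intersected with $P_x$, form such a cover.

Alternatively, for each tuple $(i_1,\dots,i_{m-1})\in[N]^{m-1}$, overlay the arrangements $\mathcal H_{\kappa,i_\kappa}$. Of the resulting $O(N^n)$ regions, keep those that lie in an active region of every $\mathcal H_{\kappa,i_\kappa}$. Every point off the hyperplanes lies in a kept region for some tuple. Taking closures and intersecting with $P_x$ gives a cover of size $O(N^{n+m-1})$. ∎

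For the lower bound, assume that $2\le m\le n+1$. Apply Theorem 5 with $r=m$ and $q=mq_0$, where $q_0\ge1$ is an integer, and let $F=\max_{z\in Z}g_z$. Put $t_\kappa=x_\kappa$ for $\kappa<m$ and $t_m=-(x_1+\dots+x_{m-1})$. The remaining inputs enter through
$$\sigma(x)=\max_{m\le i\le n}\ \max_{a\in\{0,\dots,K\}}\big(1-4|x_i-a|\big),$$
which is omitted below if $m=n+1$. Define
$$f_1=\max\{F(t_1),\sigma\},\qquad f_\kappa=F(t_\kappa)\ \ (1<\kappa<m),\qquad f_m=\max\{-F(t_m),\ \sigma+\tfrac12\}.$$
By Proposition 1, applied to $F$ and $-F$, this is a TLL NN of size $(N,N^2)$ with $N=5nK$. Let $c=(1,\dots,1,-1)$.

**Proposition 6.** *We have $c\cdot f\le0$ everywhere. Yet every region certificate for $c\cdot f\le\eta/2$ on $[-K,K]^n$ has size at least $q_0^{(L-2)(m-1)}K^{n-m+1}$.*

*Proof.* If $f_1=F(t_1)$, then $c\cdot f\le\sum_\kappa F(t_\kappa)\le0$ by Theorem 5(c) and (1). If $f_1=\sigma$, then $F\le1/(4m)$ gives $c\cdot f\le\sigma+\frac14-(\sigma+\frac12)<0$.

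Choose $z^1,\dots,z^{m-1}\in[q_0]^{L-2}\times\{0\}^2$, and put $z^m=-\sum_{\kappa<m}z^\kappa\in Z$. Call $x$ a *test point* with these labels if $x_\kappa=X(z^\kappa)$ for $\kappa<m$ and $x_i\in\{\frac12,\frac32,\dots,K-\frac12\}$ for $i\ge m$. By (d), the number of test points is the claimed bound. At a test point $t_m=X(z^m)$ and $\sigma=-1$, so
$$c_\kappa f_\kappa(x)\ge Y(z^\kappa)\quad(\kappa\in[m]),\qquad \sum_\kappa Y(z^\kappa)=0. \tag{5}$$

Let $x$ and $\bar x$ be distinct test points, with labels $z^\kappa$ and $\bar z^\kappa$. We claim that there are $k<m$ and a point $x^*=(1-\tau)x+\tau\bar x$, $\tau\in[0,1]$, with
$$f_k(x^*)\ge\max\{Y(z^k),Y(\bar z^k)\}+\eta. \tag{6}$$
If $z^k\ne\bar z^k$ for some $k<m$, this follows from (d). Otherwise the points differ in a coordinate $i\ge m$. That coordinate is an integer at some point of the segment, and there $f_1\ge\sigma=1$.

Suppose that one set of the certificate contains both $x$ and $\bar x$. Concavity and (5) give
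$$\psi_\kappa(x^*)\ge(1-\tau)Y(z^\kappa)+\tau Y(\bar z^\kappa)\qquad\text{for every }\kappa.$$
By (6), the inequality for $\kappa=k$ holds with an extra $\eta$. Summing gives $\sum_\kappa\psi_\kappa(x^*)\ge\eta$, a contradiction. So each set contains at most one test point. ∎

*Proof (Theorem 2).* The upper bound is Proposition 5. For $m\le n+1$ and fixed $J$ we have $N=\Theta(q_0^{L/2+L/J})$, so Proposition 6 gives the exponent
$$(m-1)\,\frac{L-2}{L/2+L/J}+n-m+1 .$$
This tends to $n+m-1$ as $J\to\infty$. Fix $J$ so that it exceeds $n+m-1-\epsilon$, and let $q_0$ grow. Consecutive values of $N$ have bounded ratio, so padding covers all large $N$.

For $m>n+1$, append zero outputs to the network with $n+1$ outputs. Finally, apply Remark 2. A certificate for the resulting cube instance transforms back into one of the same size for $c\cdot f\le\eta/2$. ∎

## VI. Reducing Satisfiability to TLL Verification

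### A. Lookup Tables

Fix the objects of Theorem 5 and an integer $A\ge1$. To trade $N$ against $M$, we add one coarse digit to each label. Let
$$\mathcal Z=\{-A,\dots,A\}\times Z,\qquad X(a,z)=a+X(z),\qquad Y(a,z)=Y(z).$$
By (b) and (d), the values of $X$ on distinct elements of $\mathcal Z$ differ by at least $\eta$.

For a **table** $T\subseteq\mathcal Z$, let $g^T_{a,z}=g_z$ if $(a,z)\in T$, and let $g^T_{a,z}(t)=-1-|t|$ otherwise. Define
$$F_T(t)=\max_{z\in Z}\ \min_{|a|\le A}\Big[g^T_{a,z}(t-a)+8(a^2-2at)\Big],\qquad \Phi(t)=\min_{|a|\le A}8(a^2-2at),$$
where $a$ ranges over integers, and put $G_T=F_T-\Phi$. Both $F_T$ and $\Phi$ are TLL NNs of size
$$\big((2A+1)(K+2),\ (2q+1)^L\big). \tag{7}$$

**Proposition 7.** *(i) If $\mathbf z\in T$, then $G_T(X(\mathbf z))\ge Y(\mathbf z)$.*

*(ii) Let $T_1,\dots,T_r$ be tables, let $t_1+\dots+t_r=0$, and let $0<\theta\le\eta$. If $\sum_\kappa G_{T_\kappa}(t_\kappa)>-\theta$, then there are $\mathbf z^\kappa\in T_\kappa$ with $|t_\kappa-X(\mathbf z^\kappa)|<\theta$ for all $\kappa$.*

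*Proof.* By (b), whether or not $(a,z)\in T$,
$$-1-2|t|\le g^T_{a,z}(t)\le\tfrac1{4r}-|t|. \tag{8}$$

(i) Let $\mathbf z=(a,z)$ and $t=X(\mathbf z)$, so that $|t-a|\le\frac14$. Since $a^2-2at=(t-a)^2-t^2$, the minimum in $\Phi(t)$ is attained at $a$. Choose $z$ in the maximum defining $F_T(t)$. The term indexed by $a$ equals $\Phi(t)+Y(z)$. A term indexed by $a'$, with $k=|a'-a|\ge1$, exceeds $\Phi(t)$ by at least
$$-1-2(k+\tfrac14)+8(k^2-\tfrac k2)\ge\tfrac12\ge Y(z).$$

(ii) Let $a_\kappa$ attain the minimum in $\Phi(t_\kappa)$, and let $z^\kappa$ attain the maximum in $F_{T_\kappa}(t_\kappa)$. With $t'_\kappa=t_\kappa-a_\kappa$, we get
$$-\theta<\sum_\kappa g^{T_\kappa}_{a_\kappa,z^\kappa}(t'_\kappa).$$
If some $(a_\kappa,z^\kappa)\notin T_\kappa$, then that summand is at most $-1$, and by (8) the right side is at most $-\frac34$. The same bound follows from (8) if the integer $\sum_\kappa t'_\kappa$ is nonzero. Neither is possible.

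Thus Theorem 5(c) applies to the $t'_\kappa$ and shows that $\sum_\kappa z^\kappa=0$. Then (1) gives $\sum_\kappa|t'_\kappa-X(z^\kappa)|<\theta$, so we can take $\mathbf z^\kappa=(a_\kappa,z^\kappa)$. ∎

### B. Encoding a Formula

Below, $v$ is large, and we assume that no clause mentions a variable twice.

**Proposition 8** (after [10]). *A CNF formula with $v$ variables and $C\le2^{\sqrt v}$ clauses can be converted in time $2^{o(v)}$ into $2^{o(v)}$ formulas, each with at most $C$ clauses of width at most $k=\lceil v^{2/3}\rceil$. It is satisfiable if and only if one of them is.*

*Proof.* Output the formula in which every clause longer than $k$ is cut to its first $k$ literals. Then, for each clause that was cut, set those $k$ literals to false in the uncut formula, simplify, and recurse. A satisfying assignment either satisfies the cut formula or survives in one branch. Conversely, a solution of any output formula yields a solution of the original. The depth is at most $v/k$, so there are at most $(C+1)^{v/k}=2^{O(v^{5/6})}$ outputs. ∎

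Fix one such formula $\varphi$, regarded as a formula in all $v$ variables, and let $C$ now denote its number of clauses.

*Assignments as integers.* Put $l=\lceil v^{1/4}\rceil$, and split the variables into $\lceil v/l\rceil$ groups of size at most $l$. Give each group its own prime between $2^l$ and $2^{l+1}$. Enough such primes exist by the prime number theorem, and a sieve finds them in time $2^{o(v)}$. Their product is $Q=2^{v+o(v)}$.

An integer $\xi$ encodes the assignment that gives each group the low-order bits of the residue of $\xi$ modulo its prime. By the Chinese remainder theorem, every assignment is encoded by some $0\le\xi<Q$. Whether $\xi$ satisfies clause $\kappa$ depends only on $\xi$ modulo $D_\kappa$, the product of the primes of the groups that the clause meets. Here $D_\kappa\le2^{(l+1)k}=2^{o(v)}$.

*Integers as labels.* Let $\nu=2\mu/(2+\mu)\in(0,1]$, and put
$$b=\lceil Q^{\nu/(nL)}\rceil,\qquad b_0=\lceil Q^{(1-\nu)/n}\rceil,\qquad H=b_0b^L .$$
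Then $H^n\ge Q$, and $H=2^{v/n+o(v)}$ for fixed $J$. The linear map
$$\operatorname{val}(a,z)=ab^L+\sum_{p=1}^Lz_pb^{p-1}$$
sends $\mathcal B=\{0,\dots,b_0-1\}\times\{0,\dots,b-1\}^L$ bijectively to $\{0,\dots,H-1\}$. Hence every assignment is encoded by an integer
$$\xi=\sum_{i=1}^nH^{i-1}\operatorname{val}(\mathbf z^i),\qquad \mathbf z^1,\dots,\mathbf z^n\in\mathcal B. \tag{9}$$

*Clauses as tables.* Let $r=C+n+1$, and define vectors $\omega_1,\dots,\omega_r\in\mathbb Z^n$ as follows.

- For $\kappa\in[C]$, the $i$-th entry of $\omega_\kappa$ is $H^{i-1}\bmod D_\kappa$.
- For $i\in[n]$, $\omega_{C+i}$ is the $i$-th unit vector.
- The last vector is $\omega_r=-\sum_{\kappa<r}\omega_\kappa$.

Let $\Lambda=\max_\kappa\|\omega_\kappa\|_1=2^{o(v)}$. Use Section VI-A with $q=\Lambda b$ and $A=\Lambda b_0$, and with the tables
$$T_\kappa=\{\mathbf z\in\mathcal Z:\operatorname{val}(\mathbf z)\text{ satisfies clause }\kappa\}\ \ (\kappa\in[C]),\qquad T_{C+i}=\mathcal B,\qquad T_r=\mathcal Z .$$
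Finally, put
$$G(x)=\sum_{\kappa=1}^rG_{T_\kappa}(\omega_\kappa\cdot x),\qquad \theta=\frac\eta{\Lambda+1}.$$

**Proposition 9.** *The formula $\varphi$ is unsatisfiable if and only if $G\le-\theta$ on $[-A-1,A+1]^n$.*

*Proof.* For $\mathbf z^1,\dots,\mathbf z^n\in\mathcal B$, define $\xi$ by (9) and put $\mathbf w^\kappa=\sum_i\omega_{\kappa,i}\mathbf z^i$. These vectors lie in $\mathcal Z$ and sum to zero. For $\kappa\in[C]$ we have $\operatorname{val}(\mathbf w^\kappa)\equiv\xi\pmod{D_\kappa}$, so
$$\mathbf w^\kappa\in T_\kappa\iff\xi\text{ satisfies clause }\kappa. \tag{10}$$
For $\kappa>C$ we always have $\mathbf w^\kappa\in T_\kappa$.

Suppose that $\varphi$ is satisfiable. Choose the $\mathbf z^i$ so that $\xi$ satisfies it, and set $x_i=X(\mathbf z^i)$. Then $\omega_\kappa\cdot x=X(\mathbf w^\kappa)$, and Proposition 7(i) gives $G(x)\ge\sum_\kappa Y(\mathbf w^\kappa)=0$.

Conversely, suppose that $G(x)>-\theta$. Proposition 7(ii) gives $\mathbf y^\kappa\in T_\kappa$ with $|\omega_\kappa\cdot x-X(\mathbf y^\kappa)|<\theta$. Take $\mathbf z^i=\mathbf y^{C+i}\in\mathcal B$. Then $|x_i-X(\mathbf z^i)|<\theta$, and therefore
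$$|X(\mathbf y^\kappa)-X(\mathbf w^\kappa)|<(1+\Lambda)\theta=\eta .$$
This forces $\mathbf w^\kappa=\mathbf y^\kappa\in T_\kappa$ for every $\kappa$. By (10), $\xi$ satisfies $\varphi$. ∎

It remains to account for the size of the network.

*Proof (Theorem 3).* Fix $J\ge16n/\epsilon$. Take as outputs the $m=2r=2^{O(\sqrt v)}$ functions $F_{T_\kappa}(\omega_\kappa\cdot x)$ and $\Phi(\omega_\kappa\cdot x)$, with coefficients $+1$ and $-1$ respectively. By Remark 2, the condition in Proposition 9 is a cube instance with $B=O(v)$.

By (7), each output has at most $H^{1-\nu/2+1/J+o(1)}$ local linear functions, and $M=H^{\nu+o(1)}$ selector sets. Pad to
$$N=\big\lceil H^{1-\nu/2+2/J}\big\rceil .$$
Since $\mu(1-\nu/2)=\nu$, we have $M\le N^\mu$ for large $v$. Since $|\mathcal Z|=H^{1+o(1)}$, the instance can be written down in time $2^{o(v)}(H+N)$.

Let $\alpha=(1+\mu/2)n-\epsilon$, so that $1\le\alpha\le2n$. The assumed verifier takes time $2^{o(v)}N^\alpha=2^{\gamma v+o(v)}$, where
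$$\gamma=\frac\alpha n\Big(\frac2{2+\mu}+\frac2J\Big)\le1-\frac\epsilon{2n}+\frac4J\le1-\frac\epsilon{4n}.$$
The construction time is also at most $2^{(1-\epsilon/(4n))v+o(v)}$, because $H\le2^{v/2+o(v)}$ and $N\le N^\alpha$. Repeating this for the $2^{o(v)}$ formulas of Proposition 8 gives the claimed runtime. ∎

## VII. Matching Verification Algorithms

**Proposition 10.** *For fixed $m$, one output constraint $c\cdot y\le c_0$ can be checked in $O(MN^{n+m-1})$ operations.*

*Proof.* Let $E=\{(x,y)\in\mathbb R^{n+m}:\sum_\kappa y_\kappa=c_0\}$, which has dimension $n+m-1$. Let
$$V=\{(x,y)\in E:\ x\in\operatorname{int}P_x,\ \ y_\kappa<c_\kappa f_\kappa(x)\text{ for all }\kappa\}.$$
The set $V$ is open in $E$. By continuity of $f$, it is nonempty exactly when the constraint is violated on $P_x$.

Consider the arrangement in $E$ defined by the input constraints and the $mN$ functions $c_\kappa\ell^\kappa_i(x)-y_\kappa$. If $c_\kappa\ge0$, then $y_\kappa<c_\kappa f_\kappa(x)$ means that these functions are all positive on some selector set. If $c_\kappa<0$, it means that at least one is positive on every selector set. Thus the signs determine membership in $V$, and $V$ is nonempty exactly when it contains a region.

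Tour the arrangement, keeping for each selector set the number of its positive functions. There are $O(N^{n+m-1})$ regions and sign changes in total, and each costs $O(M)$ operations. ∎

**Proposition 11.** *If $M\le N^2$, then the active regions of one arrangement $\mathcal H_{\kappa,i}$ can be found in $O(N^{2n-1}\log N)$ operations.*

*Proof.* By Remark 1, we need two counts per region: the high selector sets that contain $i$, and those that do not. A tour with one counter per selector set finds them in $O(MN^n)$ operations. This suffices for $n\ge3$.

For $n=2$, each selector set is high on an open convex polygon, possibly empty or unbounded, whose sides lie on lines of the arrangement. Each polygon can be computed in $O(N\log N)$ operations by intersecting half-planes.

When the tour crosses an edge, each count changes by the number of its polygons entered minus the number left. We find these changes for all edges by sorting the endpoints of the polygon sides along each line and taking prefix sums. The total cost is $O((MN+N^2)\log N)=O(N^3\log N)$. ∎

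*Proof (Theorem 4).* Part (a) is Proposition 10, applied to each output constraint.

For (b), apply Proposition 11 to all $mN$ arrangements $\mathcal H_{\kappa,i}$. Then tour the arrangement $\mathcal H$ formed by their $O(mN^2)$ hyperplanes and the input constraints. During the tour, keep a pointer to the current region of each $\mathcal H_{\kappa,i}$.

A sign change of $\ell^\kappa_i-\ell^\kappa_{i'}$ affects only the pointers for $(\kappa,i)$ and $(\kappa,i')$. Each affected pointer moves across the hyperplane being crossed, by a dictionary lookup of cost $O(\log N)$. There are $O((mN^2)^n)$ sign changes in total. For each $\kappa$ exactly one pointer is at an active region, so we always know the affine map that equals $f$ on the current region.

The maximum of $c\cdot f$ over $P_x$ is attained at a vertex of $\mathcal H$ that lies in $P_x$. Assign each such vertex to one incident region. When the tour first reaches that region, evaluate $f$ and all output constraints at the vertex, in $O(m\mathsf N_y)$ operations. This gives the bound in (b). ∎
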